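\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathop{\rm E}\nolimits}

\begin{document}

\title[Continuity in Optimal Execution]{A Short Proof of the Continuity Theorem
for Optimal Execution with Uncertain Market Impact, with a Correction at Time Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a corrected form of the continuity
theorem of Ishitani and Kato, which concerns optimal execution when a convex
market impact is driven by a subordinator. Joint continuity of the value function
at positive horizons follows by deleting a short time interval in which few shares
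are expected to be sold. The Bellman principle is not used. We also recover the
limit at time zero when the impact function has bounded slope. For unbounded slope,
the original assertion of continuity at time zero is true if the subordinator has
positive drift, but can fail otherwise. We show that it holds for all admissible
utility functions exactly when the Laplace exponent of the subordinator, composed
with the impact function, grows superlinearly.
\end{abstract}

\maketitle

\section{Introduction and the Model}\label{sec_intro}

In \cite{IK1}, Ishitani and Kato extended the optimal execution model of
\cite{Kato} by adding noise to the market impact (MI). The main theorem of their
sequel, \cite[Theorem 2.1]{IK2}, describes the continuity of the resulting value
function. The purpose of this paper is to give a direct proof of that theorem in
every model in which it is true, and to identify the models in which it is not.

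We begin with the model. On a complete probability space $(\Omega,\mathcal F,P)$,
let $(B_r)_{0\le r\le1}$ be a standard Brownian motion and let
$(L_r)_{0\le r\le1}$ be an independent subordinator with drift $\gamma\ge0$ and
L\'evy measure $\nu$. Thus
\begin{equation}\label{laplace}
\E[e^{-\lambda L_r}]=e^{-r\Psi(\lambda)},\qquad
\Psi(\lambda)=\gamma\lambda+\int_{(0,\infty)}(1-e^{-\lambda\ell})\,\nu(d\ell),
\qquad\lambda\ge0 .
\end{equation}
In \cite{IK2}, $\nu$ has finite first and second moments. We need only
$\int(1\wedge\ell)\,\nu(d\ell)<\infty$, which holds for every subordinator. The
filtration $(\mathcal F_r)_r$ is generated by $(B,L)$ and the null sets. It is
right-continuous because $(B,L)$ is a L\'evy process.

The coefficients $\sigma,b:\mathbb R\to\mathbb R$ satisfy, for some $K>0$ and all
$x,y$,
\begin{equation}\label{lip}
|\sigma(x)-\sigma(y)|+|b(x)-b(y)|\le K|x-y|,\qquad|\sigma(x)|+|b(x)|\le K .
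\end{equation}
The MI function is $g(\zeta)=\int_0^\zeta h(x)\,dx$, where
$h:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, with limit
$h(\infty)\in[0,\infty]$.

Fix $\Phi_0>0$ and put $D=\mathbb R\times[0,\Phi_0]\times[0,\infty)$. The class
$\mathcal C$ of utility functions consists of all continuous $u:D\to[0,\infty)$
that have polynomial growth and are non-decreasing in each variable. The class
$\mathcal A_t(\varphi)$ of strategies consists of all non-negative, adapted,
c\`agl\`ad processes $(\zeta_r)_{0\le r\le t}$ that are bounded on
$[0,t]\times\Omega$ and satisfy $\int_0^t\zeta_r\,dr\le\varphi$ a.s. For
$t\in[0,1]$, $z=(w,\varphi,s)\in D$ and $u\in\mathcal C$, the value function is
\begin{equation}\label{def_V}
V_t(z;u)=\sup_{\zeta\in\mathcal A_t(\varphi)}
\E\Big[u\Big(w+\int_0^t\zeta_rS_r\,dr,\ \varphi-\int_0^t\zeta_r\,dr,\ S_t\Big)\Big].
\end{equation}
Here $S\equiv0$ if $s=0$, and otherwise $S=e^X$ with
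\begin{equation}\label{sde}
X_r=\log s+\int_0^r\sigma(X_v)\,dB_v+\int_0^rb(X_v)\,dv
-\int_{(0,r]}g(\zeta_v)\,dL_v .
\end{equation}
In particular, $V_0(\cdot\,;u)=u$. In financial terms, a trader starts with cash
$w$ and $\varphi$ shares priced at $s$, and sells at speed $\zeta_r$ until the
horizon $t$. The last term of \eqref{sde} is the fall in the log-price caused by
these sales.

The main difficulty is that the speeds have no common bound. A good strategy may
sell most of the shares just before the horizon, so cutting off its last
$\varepsilon$ units of time can be costly. We cut elsewhere. Since at most $\Phi_0$
shares are sold, there is an interval of length $\varepsilon$ in which the expected
sale is at most $2\Phi_0\varepsilon/t$. We delete that interval and join the two
remaining pieces. Selling less only reduces the MI, and $u$ is monotone, so no
estimate of the deleted MI is needed.

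Section \ref{sec_results} states the results and compares the argument with earlier
work. Section \ref{sec_examples} gives examples, including a counterexample to the
original statement, and Section \ref{sec_conclusion} concludes. The proofs occupy
Section \ref{sec_proofs}. Statements in \cite{IK2,Kato,KatoS} are numbered as in
the arXiv versions.

\section{Continuity of Value Functions}\label{sec_results}

We introduce the following condition on the strength of MI:
\[
\mathrm{[H]}\qquad\lim_{\zeta\to\infty}\frac{\Psi(g(\zeta))}{\zeta}=\infty .
\]
Since $\Psi(\lambda)\ge\gamma\lambda$ and $g(\zeta)/\zeta\to h(\infty)$, it holds
whenever $h(\infty)=\infty$ and $\gamma>0$.

\begin{theorem}\label{th_main}
Let $u\in\mathcal C$. Then $(t,z)\mapsto V_t(z;u)$ is continuous on
$(0,1]\times D$. Moreover:
\begin{itemize}
\item[(i)] If $h(\infty)=\infty$ and $\gamma>0$, or more generally if
$\mathrm{[H]}$ holds, this function is continuous on $[0,1]\times D$.
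\item[(ii)] If $h(\infty)<\infty$, then $V_t(\cdot\,;u)\to Ju$ uniformly on compact
subsets of $D$ as $t\downarrow0$. Here, with $\kappa=\gamma h(\infty)\ge0$,
\[
Ju(z)=\max_{0\le\psi\le\varphi}u(T_\psi z),\qquad
T_\psi z=\Big(w+s\int_0^\psi e^{-\kappa x}dx,\ \varphi-\psi,\ se^{-\kappa\psi}\Big).
\]
\end{itemize}
\end{theorem}

Condition [H] cannot be weakened, whatever $\sigma$ and $b$ are.

\begin{proposition}\label{prop_sharp}
If $\mathrm{[H]}$ fails and $u(w,\varphi,s)=w^+$, then
$t\mapsto V_t(0,\Phi_0,1;u)$ is discontinuous at $t=0$.
\end{proposition}

\begin{remark}\label{rem_statement}
Theorem \ref{th_main} contains all of \cite[Theorem 2.1]{IK2} except for one point.
Part (i) is asserted there under $h(\infty)=\infty$ alone, with $\gamma=0$ allowed.
In that generality continuity at $t=0$ is false; see Section \ref{sec_poisson}. By
Proposition \ref{prop_sharp}, the original assertion fails in every model that our
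part (i) leaves out.

The gap is in the proof of \cite[Lemma 7.5]{IK2}. It uses
$\E[\pi_{\tau_R}]\le R$, where $\pi$ is the accumulated MI and $\tau_R$ is its
passage time above $R$, truncated at a fixed time. This bound neglects the
possibility that $\pi$ jumps over $R$.
\end{remark}

\begin{remark}\label{rem_literature} \
\begin{itemize}
\item[(i)] The closest earlier proofs are those in \cite{IK2} and, for
deterministic MI, in \cite{Kato}. They establish continuity in $z$ separately and
obtain continuity in $t$ from the Bellman principle, which \cite{Kato} proves by
discrete-time approximation. When $h(\infty)<\infty$, the proof in \cite{IK2} also
needs $JV_t\le V_t$, and derives it from a rapid sale stopped at a passage time of
$L$. Here one comparison of two strategies replaces all three steps. It does not
depend on $h(\infty)$ or on the behavior at $t=0$.

\item[(ii)] Several ingredients are borrowed, although we prove them in the form
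needed. The operator $J$, the constant-speed strategy that approaches it, and the
neglect of market noise over short horizons come from \cite{Kato,IK2}. Lemma
\ref{lem_order} is a one-sided version of \cite[Lemma 7.1]{IK2}. Lemma
\ref{lem_compare} quantifies the classical comparison theorem
\cite[Proposition 5.2.18]{KS}. Lowering a strategy and appealing to monotonicity is
used in \cite[Proposition 3]{KatoS} to truncate unbounded speeds. Freezing part of
the noise, as in Lemma \ref{lem_delete}, is a standard device in stochastic
control; see \cite{FS,CTT}. We know of no earlier use of the deletion of an
interval, or of condition [H], for this continuity problem.
\end{itemize}
\end{remark}

\section{Examples}\label{sec_examples}

In the following examples $h(\infty)=\infty$, and $\nu$ has finite first and second
moments, as required in \cite{IK2}.

\subsection{Poisson Noise}\label{sec_poisson}
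Let $L$ be a standard Poisson process, and take $\sigma=b=0$, $g(\zeta)=\zeta^2$
and $u=w^+$. Start from $(0,\Phi_0,1)$ and sell at the constant speed $\Phi_0/t$.
With probability $e^{-t}$ there is no jump up to time $t$, and every share is sold
at price $1$. Hence
\[
V_t(0,\Phi_0,1;u)\ge e^{-t}\Phi_0\quad(0<t\le1),\qquad V_0(0,\Phi_0,1;u)=0 .
\]
Thus $h(\infty)=\infty$ does not imply continuity at $t=0$.

\subsection{Gamma and Tempered Stable Noise}
For the log-quadratic MI with Gamma noise studied in \cite[Section 5.2]{IK2},
\[
\Psi(g(\zeta))=\gamma\alpha_0\zeta^2+\alpha_1\log(1+\alpha_0\beta_1\zeta^2),
\qquad\alpha_0,\alpha_1,\beta_1>0 .
\]
Here [H] is equivalent to $\gamma>0$, which is assumed in that section.

In general, positive drift is not necessary. Let $\gamma=0$,
$\nu(d\ell)=\ell^{-1-\alpha}e^{-\ell}d\ell$ with $0<\alpha<1$, and
$g(\zeta)=\zeta^p$ with $p>1$. Then
$\Psi(\lambda)=\alpha^{-1}\Gamma(1-\alpha)\{(1+\lambda)^\alpha-1\}$, so [H] holds
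exactly when $\alpha p>1$.

\section{Concluding Remarks}\label{sec_conclusion}

Continuity at positive horizons comes from the finite supply of shares and from
monotonicity. That part of the proof applies unchanged to any continuous
non-decreasing $g$ with $g(0)=0$, including the S-shaped functions of \cite{KatoS}.
The growth of $g$ matters only at $t=0$, where the bound $2\Phi_0\varepsilon/t$
degenerates. Continuity there is decided by $\Psi(g(\zeta))$, the rate at which
selling at speed $\zeta$ depresses the expected price.

\section{Proofs}\label{sec_proofs}

We fix $u\in\mathcal C$ and write $V_t(z)=V_t(z;u)$. To compare different horizons,
we let the market run only during a deterministic set $I\subset(0,1]$ that is a
finite union of intervals $(c,d]$. Its length is denoted by $|I|$. Let
$\mathcal A_I(\varphi)$ be the set of strategies in $\mathcal A_1(\varphi)$ that
vanish outside $I$. For $z\in D$, $\zeta\in\mathcal A_I(\varphi)$ and $r\in[0,1]$,
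put
\begin{gather*}
\eta_r=\int_0^r\zeta_v\,dv,\qquad A_r=\int_{(0,r]}g(\zeta_v)\,dL_v,\qquad
S_r=se^{M_r-A_r},\\
M_r=\int_0^r1_I(v)\{\sigma(X_v)\,dB_v+b(X_v)\,dv\},\qquad X_r=\log s+M_r-A_r .
\end{gather*}
The second line is an It\^o equation for $M$ with bounded Lipschitz random
coefficients, so it has a unique solution. If $s=0$, we replace that line by $M=0$.
The \emph{outcome} of $(z,I,\zeta)$ is
\[
\xi=\Big(w+\int_0^1\zeta_rS_r\,dr,\ \varphi-\eta_1,\ S_1\Big).
\]
By \eqref{def_V}, $V_t(z)$ is the supremum of $\E[u(\xi)]$ over
$\zeta\in\mathcal A_I(\varphi)$ when $I=(0,t]$.

Let $M^*=\sup_r|M_r|$. Doob's inequality gives
\begin{equation}\label{moments}
\E[(M^*)^2]\le10K^2|I|,\qquad\E[e^{pM^*}]\le C_{p,K}\quad(p>0).
\end{equation}
For the second bound, note that $e^{\pm pM}$ is at most $e^{pK+p^2K^2/2}$ times the
exponential martingale of $\pm p\int1_I\sigma(X)\,dB$, whose second moment is at
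most $e^{p^2K^2}$. Since $S_r\le se^{M^*}$ and $\eta_1\le\Phi_0$, the outcomes are
bounded in every $L^p$, $p<\infty$, uniformly over $I$, $\zeta$ and bounded sets of
$z$. In particular, $V$ is finite.

We prepare three lemmas. Positive parts and minima of vectors are taken
componentwise. For sequences of $D$-valued random variables, we write
$\xi_n\preceq\xi_n'$ if $(\xi_n-\xi_n')^+\to0$ in probability.

\begin{lemma}\label{lem_order}
If $\xi_n\preceq\xi_n'$ and both sequences are bounded in every $L^p$, $p<\infty$,
then $\limsup_n\E[u(\xi_n)-u(\xi_n')]\le0$.
\end{lemma}

\begin{proof}
By monotonicity, $u(\xi_n)-u(\xi_n')\le u(\xi_n)-u(\xi_n\wedge\xi_n')$. The two
arguments on the right form tight sequences and differ by $(\xi_n-\xi_n')^+$. As
$u$ is uniformly continuous on compact sets, the right side tends to $0$ in
probability. By polynomial growth it is bounded in $L^2$, so it tends to $0$ in
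$L^1$.
\end{proof}

In each application below, the $L^p$ bounds follow from \eqref{moments} or are
trivial.

\begin{lemma}\label{lem_compare}
Let $X$ and $X'$ correspond to $(z,I,\zeta)$ and $(z',I',\zeta')$, where $s,s'>0$
and $\zeta'\le\zeta$. Then, with $c=12(K+K^2)$,
\[
P\Big(\sup_r(X_r-X_r')>\delta\Big)\le
\frac{e^c}{\delta^3}\big(|\log(s/s')|^3+c\,|I\triangle I'|\big),\qquad\delta>0 .
\]
\end{lemma}

\begin{proof}
Put $U=X-X'$ and $\chi=1_{I\triangle I'}$. Then
$dU=\alpha\,dB+\beta\,dr-d(A-A')$, where $A-A'$ is non-decreasing. By \eqref{lip},
$\alpha$ and $\beta$ are bounded and $|\alpha|+|\beta|\le K(|U|+\chi)$. The
function $f(x)=(x^+)^3$ is $C^2$ and non-decreasing, and
\[
f'(U)\beta+\tfrac12f''(U)\alpha^2\le3(K+K^2)(U^++\chi)^3\le c\,(f(U)+\chi).
\]
Let $\tau=\inf\{r:U_r>\delta\}\wedge1$. Since $U$ has no upward jumps, it is at
most $\delta\vee U_0$ on $[0,\tau]$. In It\^o's formula for $f(U_{r\wedge\tau})$,
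the stochastic integral is therefore a martingale. The continuous part and the
jumps of $A-A'$ both contribute non-positive terms. Hence
$m(r)=\E[f(U_{r\wedge\tau})]$ is bounded and satisfies
\[
m(r)\le f(U_0)+c\,|I\triangle I'|+c\int_0^rm(v)\,dv .
\]
On $\{\sup_rU_r>\delta\}$ we have $f(U_\tau)\ge\delta^3$ by right-continuity, so
the assertion follows from Gronwall's inequality.
\end{proof}

The last lemma says that the trader gains nothing by observing the noise during a
break in trading.

\begin{lemma}\label{lem_delete}
Let $0<t<t+\varepsilon\le1$, $a\in[0,t]$ and
$I=(0,t+\varepsilon]\setminus(a,a+\varepsilon]$. For any $z\in D$ and
$\zeta\in\mathcal A_I(\varphi)$, the outcome satisfies $\E[u(\xi)]\le V_t(z)$.
\end{lemma}

\begin{proof}
If $s=0$, then $u(\xi)\le u(z)=V_t(z)$. Let $s>0$ and write $N=(B,L)$. For
$r\in[0,t]$, put $\lambda(r)=r+\varepsilon1_{\{r>a\}}$ and
\[
\hat\zeta_r=\zeta_{\lambda(r)},\qquad\hat X_r=X_{\lambda(r)},\qquad
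\hat N_r=(\hat B_r,\hat L_r)=N_{\lambda(r)}-(N_{a+\varepsilon}-N_a)1_{\{r>a\}} .
\]
Then $\hat N$ has the law of $N|_{[0,t]}$ and is independent of the deleted noise
$Y=(N_{a+v}-N_a)_{0\le v\le\varepsilon}$. The process $\hat\zeta$ is c\`agl\`ad.
Since $X$ is constant on $[a,a+\varepsilon]$, the process $\hat X$ is c\`adl\`ag
and solves \eqref{sde} with $(\hat\zeta,\hat N)$ in place of $(\zeta,N)$, in the
filtration $(\mathcal F_{\lambda(r)})_r$. Moreover, $\xi$ is the triplet in
\eqref{def_V} computed from $(\hat\zeta,\hat X)$. It remains to freeze $Y$.

We use Doob's representation lemma \cite[Lemma 1.13]{Kal}: a random element of a
standard Borel space that is $\sigma(Z)$-measurable, up to null sets, is a.s.\ a
measurable function of $Z$. The c\`agl\`ad paths $[0,t]\to[0,\sup_{r,\omega}\zeta]$
with integral at most $\varphi$ form such a space, since time reversal identifies
them with a Borel subset of the Skorokhod space. Thus
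$(\hat\zeta,\hat X)=F(\hat N,Y)$ a.s., where $F$ is Borel, its first component is
always such a path, and its second is always c\`adl\`ag. For each $r$ in the
countable set $Q=(\mathbb Q\cap[0,t])\cup\{t\}$, the following hold a.s.
\begin{itemize}
\item[(a)] $F(\hat N,Y)_r=F^r(\hat N|_{[0,r]},Y)$ for a Borel map $F^r$. Indeed,
$\hat N|_{[0,r]}$ and $Y$ determine $N|_{[0,\lambda(r)]}$.
\item[(b)] $F(\hat N,Y)$ and $\hat N$ satisfy \eqref{sde} at time $r$, with the
It\^o integral read as the limit, along a deterministic subsequence, of
\[
\sum_{k=0}^{n-1}\sigma(\hat X_{kr/n})(\hat B_{(k+1)r/n}-\hat B_{kr/n}).
\]
Indeed, such sums converge to the It\^o integral in $L^2$ for every bounded adapted
c\`adl\`ag integrand.
\end{itemize}
These are countably many Borel conditions on $(\hat N,Y)$. Let $P_Y$ be the law of
$Y$. By Fubini's theorem, for $P_Y$-almost every $y$ they hold a.s.\ for
$(N|_{[0,t]},y)$. For such $y$, put $(\zeta^y,X^y)=F(N|_{[0,t]},y)$. By (a),
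one-sided continuity of the paths and right-continuity of the filtration, this pair
is $(\mathcal F_r)_r$-adapted. Hence $\zeta^y\in\mathcal A_t(\varphi)$, and the
limit in (b) is again the It\^o integral. So $X^y$ satisfies \eqref{sde} with
strategy $\zeta^y$ on $Q$, and on $[0,t]$ by right-continuity. If $\xi^y$ denotes
the corresponding triplet in \eqref{def_V}, then
\[
\E[u(\xi)]=\int\E[u(\xi^y)]\,P_Y(dy)\le V_t(z).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th_main}: Positive Horizons}

Let $(t_n,z_n)$ and $(t_n',z_n')$ be sequences in $(0,1]\times D$ with a common
limit in $(0,1]\times D$. By symmetry, it suffices to prove
\begin{equation}\label{goal}
\limsup_{n\to\infty}\{V_{t_n}(z_n)-V_{t_n'}(z_n')\}\le0 .
\end{equation}
We suppress the index $n$. Put $I=(0,t]$ and $\varepsilon=|t-t'|$, and choose
$\zeta\in\mathcal A_I(\varphi)$ whose outcome satisfies $\E[u(\xi)]\ge V_t(z)-1/n$.

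If $t'\ge t$, let $I'=(0,t']$. If $t'<t$, then $I$ contains
$\lfloor t/\varepsilon\rfloor\ge t/(2\varepsilon)$ disjoint intervals of the form
$(a,a+\varepsilon]$. Choose one of them that minimizes
$\E[\int_a^{a+\varepsilon}\zeta_r\,dr]$, and let
$I'=I\setminus(a,a+\varepsilon]$. In both cases,
\begin{equation}\label{pigeon}
|I\triangle I'|=\varepsilon,\qquad
\E\Big[\int_{I\setminus I'}\zeta_r\,dr\Big]\le\frac{2\Phi_0\varepsilon}{t}.
\end{equation}
Define $\zeta'=\theta1_{I'}\zeta$, where $\theta=\varphi'/\varphi$ if
$\varphi'<\varphi$ and $\theta=1$ otherwise. Then
$\zeta'\in\mathcal A_{I'}(\varphi')$ and $\zeta'\le\zeta$. The outcome $\xi'$ of
$(z',I',\zeta')$ satisfies $\E[u(\xi')]\le V_{t'}(z')$, by definition if $t'\ge t$
and by Lemma \ref{lem_delete} if $t'<t$. In view of Lemma \ref{lem_order},
\eqref{goal} will follow from $\xi\preceq\xi'$.

By \eqref{pigeon}, the forgone volume $\rho=\eta_1-\eta_1'\ge0$ satisfies
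\[
\E[\rho]\le|\varphi-\varphi'|+2\Phi_0\varepsilon/t\longrightarrow0 .
\]
The price gap $G=\sup_r(S_r-S_r')^+$ tends to $0$ in probability. If the common
limit of $s$ and $s'$ is $0$, this follows from $G\le se^{M^*}$ and
\eqref{moments}. Otherwise it follows from
$G\le se^{M^*}\sup_r(X_r-X_r')^+$, \eqref{moments} and Lemma \ref{lem_compare}.
Since $\zeta S-\zeta'S'=(\zeta-\zeta')S+\zeta'(S-S')$, we have, componentwise,
\[
\xi-\xi'\le\big(w-w'+\rho se^{M^*}+\Phi_0G,\ \ \varphi-\varphi',\ \ G\big).
\]
The right side tends to $0$ in probability, so $\xi\preceq\xi'$. \qed

\subsection{Proof of Theorem \ref{th_main}(i) and (ii)}

Take any $t_n\in(0,1]$ with $t_n\to0$ and any bounded sequence $z_n\in D$, and
again suppress $n$. It suffices to show that $V_t(z)-u(z)\to0$ in case (i), since
$V_0=u$ is continuous, and that $V_t(z)-Ju(z)\to0$ in case (ii). Put $I=(0,t]$ and
$R=t^{-1/2}$. By \eqref{moments}, $M^*\to0$ in probability for every sequence of
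strategies $\zeta\in\mathcal A_I(\varphi)$.

\begin{proof}[Proof of {\rm(i)}]
The outcome $(w,\varphi,se^{M_1})$ of $\zeta=0$ satisfies $z\preceq\xi$, so Lemma
\ref{lem_order} gives $\liminf\{V_t(z)-u(z)\}\ge0$.

Now take any sequence of strategies. By the chain rule,
\[
1-e^{-A_t}=\gamma\int_0^te^{-A_r}g(\zeta_r)\,dr
+\sum_{0<r\le t}e^{-A_{r-}}\big(1-e^{-g(\zeta_r)\Delta L_r}\big).
\]
The processes $A_{r-}$ and $\zeta_r$ are predictable. The compensation formula for
the jumps of $L$ therefore yields
\[
\E\Big[\int_0^te^{-A_r}\Psi(g(\zeta_r))\,dr\Big]=\E[1-e^{-A_t}]\le1 .
\]
By [H], $c_R=\inf_{x\ge R}\Psi(g(x))/x\to\infty$. Once $c_R>0$, we have
$x\le R+\Psi(g(x))/c_R$ for all $x\ge0$, and hence
\[
\E\Big[\int_0^t\zeta_re^{-A_r}dr\Big]\le\sqrt t+\frac1{c_R}\longrightarrow0 .
\]
Since
\[
\xi-z\le\Big(se^{M^*}\int_0^t\zeta_re^{-A_r}dr,\ \ 0,\ \ s(e^{M^*}-1)\Big),
\]
we get $\xi\preceq z$. Applying Lemma \ref{lem_order} to $1/n$-optimal strategies
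gives $\limsup\{V_t(z)-u(z)\}\le0$.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
Put $\bar S_r=se^{-\kappa\eta_r}$. The substitution $x=\eta_r$ shows that
\begin{equation}\label{block}
\xi-T_{\eta_1}z=\Big(\int_0^t\zeta_r(S_r-\bar S_r)\,dr,\ \ 0,\ \ S_t-\bar S_t\Big).
\end{equation}

For the upper bound, take $1/n$-optimal strategies. As $g(x)\ge h(R)(x-R)$ for all
$x\ge0$, we have, for $r\le t$,
\[
A_r\ge\gamma\int_0^rg(\zeta_v)\,dv\ge\gamma h(R)(\eta_r-Rt)\ge\kappa\eta_r-\delta,
\]
where $\delta=\gamma\{h(\infty)-h(R)\}\Phi_0+\kappa\sqrt t\to0$. Thus
$S_r-\bar S_r\le s(e^{M^*+\delta}-1)$, and \eqref{block} gives
$\xi\preceq T_{\eta_1}z$. Since $u(T_{\eta_1}z)\le Ju(z)$, Lemma \ref{lem_order}
yields $\limsup\{V_t(z)-Ju(z)\}\le0$.

For the lower bound, choose $\psi\in[0,\varphi]$ with $u(T_\psi z)=Ju(z)$, and let
$\zeta=(\psi/t)1_I$. As $g(x)\le h(\infty)x$ and $L_r-\gamma r$ is non-decreasing,
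we have, for $r\le t$,
\[
A_r=g(\psi/t)L_r\le\kappa\eta_r+\delta',\qquad
\delta'=h(\infty)\Phi_0\,\frac{L_t-\gamma t}{t}.
\]
Here $\delta'\to0$ in probability. Indeed, by \eqref{laplace} and dominated
convergence,
\[
\E[e^{-(L_t-\gamma t)/t}]
=\exp\Big(-\int_{(0,\infty)}t(1-e^{-\ell/t})\,\nu(d\ell)\Big)\longrightarrow1,
\]
because the integrand is at most $t\wedge\ell$. Since
$\bar S_r-S_r\le s(M^*+\delta')$, \eqref{block} gives $T_\psi z\preceq\xi$. Lemma
\ref{lem_order} now yields $\liminf\{V_t(z)-Ju(z)\}\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_sharp}}

If [H] fails, there are $C<\infty$ and speeds $x_n\to\infty$ with $x_n\ge\Phi_0$
and $\Psi(g(x_n))\le Cx_n$. Start from $(0,\Phi_0,1)$ and sell at speed $x_n$ on
$I=(0,t_n]$, where $t_n=\Phi_0/x_n\to0$. The proceeds are at least
$\Phi_0e^{-A_1-M^*}\ge\Phi_0(e^{-A_1}-M^*)$. By \eqref{laplace},
\[
\E[e^{-A_1}]=e^{-t_n\Psi(g(x_n))}\ge e^{-C\Phi_0},
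\]
while $\E[M^*]\to0$ by \eqref{moments}. Hence, for $u=w^+$,
\[
\liminf_{n\to\infty}V_{t_n}(0,\Phi_0,1)\ge\Phi_0e^{-C\Phi_0}>0=V_0(0,\Phi_0,1),
\]
which is the claimed discontinuity. \qed

\end{document}
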